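# On the Learning Parameter of a Self-Adaptive Evolution Strategy: A $1/\sqrt n$ Threshold between Convergence and Divergence on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the standard $(1,\lambda)$ evolution strategy (ES) with log-normal self-adaptation on positive definite quadratics in $n$ variables. Its learning parameter $\tau$ is customarily taken of order $1/\sqrt n$ for reasons of speed. We prove that this order separates convergence from divergence. If $\lambda$ exceeds a (very large) absolute constant and $\tau\le c/\sqrt n$, then the ES almost surely converges linearly on every positive definite quadratic. For every $\lambda\ge3$, if $C/\sqrt n\le\tau\le1$, then there is a positive definite quadratic on which the ES almost surely diverges exponentially from every initial state. On that same function it converges linearly when $\tau\le c/\sqrt n$. The constants $c$ and $C$ depend only on $\lambda$.

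## 1 INTRODUCTION

A self-adaptive ES mutates its step length along with its search point and lets selection decide which step lengths survive. DeLaurentis, Ferguson and Hart [5] proved that a discretized ES of this kind converges on symmetric unimodal functions of one variable. Their proof shows that $|x_t|+W\sigma_t$ is a super-martingale for a suitable weight $W$, provided that the population is large enough.

Their paper leaves two connected questions. First, Beyer [3] had concluded from an approximate model that a learning parameter proportional to $1/\sqrt n$ guarantees linear convergence, and they point out that this conclusion lacks an exact proof. Second, they warn that their own argument may fail in several dimensions, where the objective value and the step length can grow together.

We address both questions for the unmodified log-normal ES on positive definite quadratics. Below, $c$ and $C$ depend only on $\lambda$.

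- If $\lambda$ exceeds an absolute constant and $\tau\le c/\sqrt n$, the ES converges linearly on all such functions, with an explicit dependence of the rate on the Hessian (Theorem 1).
- If one eigenvalue sufficiently dominates the sum of the others, then $\tau\le c/\sqrt n$ gives linear convergence for every $\lambda\ge3$ (Theorem 2).
- If $\lambda\ge 3$ and $C/\sqrt n\le\tau\le1$, the ES diverges exponentially on a quadratic with such a dominant eigenvalue (Theorem 3).

Thus the difficulty anticipated in [5] is real. No fixed population size $\lambda\ge 3$ makes a fixed $\tau\in(0,1]$ safe on convex quadratics in all dimensions.

## 2 BACKGROUND

The rule $\tau\propto1/\sqrt n$ goes back to Schwefel [15]. Beyer [3] supported it on the sphere, and Beyer and Melkozerov [4] studied $\tau$ on ellipsoids for an ES with recombination. These analyses approximate the stochastic process and ask which $\tau$ is fastest.

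Exact results on self-adaptation cover few functions. Hart and DeLaurentis [8] adapted the method of [5] to a specially designed discretized ES on separable problems. Semenov and Terkel [16] used a stochastic Lyapunov function whose inequalities are checked numerically. Auger [2] proved log-linear behavior on the one-dimensional sphere, with the sign of the rate found by simulation.

More is known for explicit step-length rules. Touré, Auger and Hansen [17] prove log-linear behavior on scaling-invariant functions, again without the sign. Gissler [6] obtains the sign on each convex quadratic, for a small learning rate of the mean and a large damping that may depend on the Hessian. Morinaga et al. [9] show that the elitist $(1+1)$-ES with a success rule has a rate of order at least $h_{\min}/\operatorname{tr}H$ when $\operatorname{tr}H^2/(\operatorname{tr}H)^2$ is small. For $\tau=c/\sqrt n$, Theorem 1 gives this order for self-adaptation, with no condition on the spectrum. Rudolph [14] and DeLaurentis et al. [5] show that adaptive step lengths can miss the global minimum of a multimodal function. We know of no earlier proof that the order $1/\sqrt n$ is necessary for convergence on convex quadratics.

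We say that the ES *converges linearly* if $\limsup_t t^{-1}\log(|x_t-x^*|+\sigma_t)<0$ almost surely. We use three standard facts.

- If $z$ is Gaussian and $f$ is convex, the distribution function of $f(z)$ is log-concave (Prékopa [12]).
- For a real random variable $X$, $\sup_aP(|X-a|\le\delta)\le C\delta\int_{-1/\delta}^{1/\delta}|Ee^{i\theta X}|\,d\theta$ with $C$ absolute (Esseen's inequality [11]).
- Averages of martingale differences with bounded second moments tend to zero almost surely.

## 3 ANALYSIS OF THE STANDARD ES

### 3.1 OVERVIEW

Figure 1 shows the ES. For $n=1$ and $\tau=1$ it is Algorithm B of [5].

> Given $x_0\in\mathbf R^n$, $\sigma_0>0$
> For $t=0,1,\dots$
> &emsp;For $i=1,\dots,\lambda$
> &emsp;&emsp;draw $\xi^i\sim N(0,1)$ and $z^i\sim N(0,I_n)$ independently
> &emsp;&emsp;$s^i=\sigma_te^{\tau\xi^i}$, $\quad x^i=x_t+s^iz^i$
> &emsp;$j=\arg\min_if(x^i)$, $\quad(x_{t+1},\sigma_{t+1})=(x^j,s^j)$

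Figure 1: The self-adaptive $(1,\lambda)$-ES with learning parameter $\tau>0$.

The ES is invariant under translations, rotations and strictly increasing transformations of $f$. We may therefore take
$$f(x)=x^THx=\sum_jh_jx_j^2,\qquad h_1\ge\dots\ge h_n>0.$$

The threshold has an informal explanation. When one direction dominates selection, $\sigma^2$ increases on average even if $\log\sigma$ decreases, so the step length makes large excursions. An excursion lasts about $\tau^{-2}$ iterations. In that time the weakly selected coordinates wander a distance of order $\sigma\sqrt n/\tau$, while selection gains at most order $\sigma/\tau^2$. These distances balance at $\tau\approx1/\sqrt n$.

Our convergence proof first treats a Gaussian step conditioned on a level set, and then builds a super-martingale of degree slightly larger than one. We write $N$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$. We write $U$ for the second smallest of $\lambda$ independent uniform variables, which has density $\lambda(\lambda-1)u(1-u)^{\lambda-2}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\lambda$ and may change from line to line.

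### 3.2 A GAUSSIAN STEP CONDITIONED ON A LEVEL SET

Fix $x\in\mathbf R^n$ and $r>0$. Let $z\sim N(0,I_n)$, $y=x+z$ and $Y=f(y)$, and let $F$ be the distribution function of $Y$. The subscript $r$ denotes conditioning on $Y\le r$. Put
$$u=F(r),\quad \ell=\log\frac1u,\quad \beta=\frac{F'(r)}{F(r)},\quad k_j=2\beta h_j,\quad a_j=\frac{k_j}{1+k_j},\quad D=r-Y,$$
$$\alpha_j=E_re^{-D/2h_j},\quad \alpha_j'=E_r\Big[\frac D{2h_j}e^{-D/2h_j}\Big],\quad v_j=1-\alpha_j,\quad P_j=x_j^2(\alpha_j+\alpha_j').$$
The step length and the position will be driven by
$$S_j=E_rz_j^2-1,\qquad S=\sum_jS_j,\qquad \Delta_j=E_ry_j^2-x_j^2 .$$
Part (a) of the next lemma uses classical identities for noncentral chi-square variables (cf. [13]). Mukerjee and Ong [10] use log-concavity for related inequalities when $x=0$.

**Lemma 1** *For every $j$:*

*(a) $E_rz_j=-\alpha_jx_j$, $\;S_j=-\alpha_j+x_j^2(\alpha_j-\alpha_j')$ and $\Delta_j=v_j-P_j$. Also $2\beta r=\sum_j(\alpha_j+x_j^2\alpha_j')$.*

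*(b) $\alpha_j\ge a_j$, $\;\alpha_j'\ge\alpha_jv_j$ and $\operatorname{Var}_ry_j\le v_j\le1/(1+k_j)$.*

*(c) $S_j+k_j\Delta_j/2\le-\alpha_j/2$.*

*(d) The number $M_j=(a_j-k_j\Delta_j)/2$ satisfies $S_j\le M_j-a_j$ and $M_j\ge k_jP_j/2\ge x_j^2a_j^2$.*

**Proof.** The Laplace transform of $Y$ is
$$L(b)=\prod_j(1+2bh_j)^{-1/2}\exp\Big(-\frac{bh_jx_j^2}{1+2bh_j}\Big).$$
Fix $j$ and drop it from the notation. With $w=1/(1+2bh)$, Gaussian integration gives $E[ye^{-bY}]=xwL(b)$ and $E[y^2e^{-bY}]=(w+x^2w^2)L(b)$. Let $T,T'$ be independent exponential variables with mean $2h$. Their Laplace transform is $w$, so
$$E[y;Y\le r]=xP(Y+T\le r),$$
$$E[y^2;Y\le r]=P(Y+T\le r)+x^2P(Y+T+T'\le r).$$
The two probabilities are $u(1-\alpha)$ and $u(1-\alpha-\alpha')$, which gives the first three formulas. Differentiating in $r$ gives
$$E[y\mid Y=r]=x\alpha/k,\qquad E[y^2\mid Y=r]=(\alpha+x^2\alpha')/k. \tag{1}$$
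Multiplying the second identity by $k$ and summing over coordinates completes (a).

By log-concavity, $\psi(t)=F(r-t)/F(r)$ satisfies $\psi(t)\le e^{-\beta t}$ and $\psi(t+t')\le\psi(t)\psi(t')$ for $t,t'\ge0$. Hence $v=E\psi(T)\le1/(1+k)$ and $1-\alpha-\alpha'=E\psi(T+T')\le v^2$. Since $\operatorname{Var}_ry=v-x^2(\alpha'-\alpha v)$, this proves (b).

Put $\delta=\alpha-kv\ge0$ and $A=\alpha-\alpha'-k(\alpha+\alpha')/2$. Part (c) says that $x^2A\le\delta/2$. Expansion verifies the identity
$$\delta(\alpha^2-k\alpha')-2k\alpha A=\alpha(\alpha-k)^2+k(\alpha+k)(\alpha'-\alpha v),$$
whose right side is nonnegative. The Cauchy–Schwarz inequality applied to (1) gives $x^2(\alpha^2-k\alpha')\le k\alpha$. Thus $2k\alpha x^2A\le\delta k\alpha$, which is (c).

The first inequality of (d) follows from (c). The others follow from $kv\le a$ and $P\ge x^2(1-v^2)\ge x^2a(2-a)$. ∎

The next lemma shows that $u$ and $\beta$ nearly determine $S$. Let $\gamma$ be Euler's constant, and put
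$$X=2\ell-\sum_j\log(1+k_j),\qquad J(t)=\log(1+t)-\frac t{1+t}.$$

**Lemma 2**

*(a) $S\le X$, and $S\le X+\log(1+1/k_1)+\log\pi-1-\gamma$.*

*(b) For every $\theta>0$,*
$$X\le S+2-2\log\theta+2J(\theta)+\frac{2\theta}9\sum_ja_j+\theta^2\sum_jx_j^2a_j^2 .$$

*(c) $\sum_jx_j^2a_j^2\le2\ell$, and $\sum_jh_jP_j\ge\big(2|Hx|\,\varphi(\Phi^{-1}(u))-\operatorname{tr}H\big)/u$.*

**Proof.** (a) The differential entropy of $y$ given $Y\le r$ is $\frac n2\log(2\pi e)+S/2-\ell$. By Lemma 1(b), coordinate $j$ has entropy at most $\frac12\log(2\pi e/(1+k_j))$. Subadditivity gives $S\le X$.

For fixed $y_2,\dots,y_n$, the function $\sqrt{h_1}/(\pi\sqrt D)$ is a probability density in $y_1$ on $\{D>0\}$. The entropy of $y_1$ given the other coordinates is therefore at most $\frac12E_r\log(\pi^2D/h_1)$. As $D$ is stochastically smaller than an exponential variable of rate $\beta$, this is at most $\frac12(\log(2\pi^2/k_1)-\gamma)$. The second bound follows.

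(b) The function $g(t)=F(t/\beta)e^{-t}/L(\beta)$ is a log-concave probability density, with maximum $g_*$ at $t=\beta r$. By Lemma 1,
$$-2\log g_*=X+\sum_j(\alpha_j+x_j^2\alpha_j'-x_j^2a_j)\ge X-S .$$
Let $Z$ have density $g$. Then
$$\Lambda(\theta):=-2\log Ee^{-\theta Z}=2\log(1+\theta)+\sum_j\Big(\log(1+\theta a_j)+x_j^2\frac{\theta a_j(1-a_j)}{1+\theta a_j}\Big).$$
For every $t_0$ we have $E[(Z-t_0)e^{-\theta(Z-t_0)}]\le g_*/\theta^2$. The choice $t_0=\Lambda'(\theta)/2-1/\theta$ gives
$$-2\log g_*\le2-2\log\theta+\Lambda(\theta)-\theta\Lambda'(\theta).$$
Differentiation shows that $\Lambda-\theta\Lambda'\le2J(\theta)+\sum_j(J(\theta a_j)+\theta^2x_j^2a_j^2)$. Finally $J(t)\le2t/9$, as one checks at the local minima $t=0$ and $t=2$ of the difference.

(c) With $m=E_rz$, Jensen's inequality gives $e^{|m|^2}\le E_re^{m\cdot z}\le e^{|m|^2/2}/u$. Hence $\sum_j x_j^2a_j^2\le|m|^2\le2\ell$. Next, $\sum_j h_jP_j\ge f(x)-E_rY$. Among events of probability $u$, the event $\{Y\le r\}$ minimizes the conditional mean of $Y$. Comparing it with a half-space orthogonal to $Hx$ gives the second bound. ∎

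The following condition is what the super-martingale needs. We verify it in Lemmas 3 and 5.

**Assumption 1** *There are a matrix $\Omega=\operatorname{diag}(\omega_j)$, a constant $K$, and a function $\Gamma$ with $u\Gamma(u)$ continuous on $[0,1]$, such that*

1. *$H/(K\operatorname{tr}H)\le\Omega\le KH/\operatorname{tr}H$,*
2. *$\Theta:=S+\sum_j\omega_j\Delta_j\le\Gamma(u)$ for all $x$ and $r$, and*
3. *$E\,\Gamma(U)<-1/2$.*

**Lemma 3** *There is an absolute constant $\lambda_0$ such that, for $\lambda\ge\lambda_0$, every $H$ in every dimension satisfies Assumption 1, with $K$ and $\Gamma$ depending only on $\lambda$.*

**Proof.** In this proof $C$ is absolute. We choose a small $\varepsilon\le1/100$, then a large $\kappa_*$, and then $\lambda_0$. Define $\beta_0>0$ and $\kappa_j=2\beta_0h_j$ by
$$\sum_j\log(1+2.9\kappa_j)=\log(2.3\lambda^2).$$
Then $\log(2.3\lambda^2)/2.9\le\sum_j\kappa_j\le\lambda^2$. Call $H$ *steep* if $\kappa_1\ge\kappa_*$. Put $\omega_j=\kappa_j/2$, except that $\omega_1=\varepsilon\kappa_1/2$ if $H$ is steep. This gives item 1.

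Let $w=\lambda u$. Put $\Gamma_0(w)=2(\log(1.5/w)-1+w/1.5)$ for $w\le1.5$, and $\Gamma_0(w)=0$ otherwise. We shall prove
$$\Theta\le-1+\Gamma_0(w)+w^2/25+C\varepsilon(1+w^{17}). \tag{2}$$
We have $E(\lambda U)^m\le(m+1)!$, and the density of $\lambda U$ tends to $we^{-w}$ uniformly on $[0,1.5]$. From $e^{-w}\le1-w+w^2/2$ we get
$$\int\Gamma_0(w)we^{-w}dw\le\frac{1.5^2}6-\frac{1.5^3}{18}+\frac{1.5^4}{80}<0.251 .$$
Since $0.251+6/25<1/2$, inequality (2) gives items 2 and 3.

Put $Q=\beta_0/\beta$, $B=2.9Q-1$ and $g_j=\log(1+Ba_j)$. Then
$$\kappa_j=Qk_j,\qquad g_j=\log\frac{1+2.9\kappa_j}{1+k_j},\qquad X=\sum_jg_j-\log(2.3w^2).$$
Let $Q_*=\omega_1$ if $H$ is steep, and $Q_*=3/2$ otherwise. In the steep case with $Q\le Q_*$ we have $k_1\ge2/\varepsilon$, and so
$$a_1\ge1-\varepsilon/2,\qquad \omega_1\Delta_1\le\varepsilon Q/2-QP_1,\qquad S_1\le P_1-a_1. \tag{3}$$

*Case 1: $Q\le1$.* When $\omega_j=\kappa_j/2$, Lemma 1(c) gives $S_j+\omega_j\Delta_j\le(1-Q)S_j-Qa_j/2$. Moreover
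$$(1-Q)g_j-Qa_j/2\le a_j(-2.9Q^2+3.4Q-1)\le-a_j/290 .$$
If $H$ is not steep, $S\le X$ yields $\Theta\le2\log^+(1/w)-\sum_j a_j/290$. Here $a_j\ge\kappa_j/(1+\kappa_*)$ and $2\log^+(1/w)\le\Gamma_0(w)+2$, so (2) holds for large $\lambda$.

If $H$ is steep, (3) gives $S_1+\omega_1\Delta_1\le(1-Q)S_1-Q+\varepsilon$. Also $g_1+\log(1+1/k_1)\le\log(2.9Q)+\varepsilon$, and $2.9\pi e^{-\gamma}/2.3<1.5^2$. The second bound of Lemma 2(a) now gives
$$\Theta\le-1+(1-Q)\log(Qs^2)+2\varepsilon,\qquad s=1.5/w.$$
The middle term is nonpositive if $s\le1$. In general, $2(\log s-1+1/s)-(1-Q)\log(Qs^2)$ is smallest at $s=1/Q$, where it equals $(1+Q)\log(1/Q)-2(1-Q)\ge0$. This proves (2).

For $Q>1$, put $\psi(a)=2a/3+\log(1+Ba)$ and $M=\sum_j M_j$. Lemma 1(d) and Lemma 2(b) with $\theta=3/2$ give
$$\tfrac{13}4M\ge\sum_j\psi(a_j)-\log(14.3w^2), \tag{4}$$
because $2-2\log1.5+2J(1.5)<1.822$. When $\omega_j=\kappa_j/2$, Lemma 1(d) also gives
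$$S_j+\omega_j\Delta_j\le(Q/2-1)a_j-(Q-1)M_j. \tag{5}$$

*Case 2: $1<Q\le Q_*$.* If $H$ is not steep, (5) gives $\Theta\le-\sum_j a_j/4$ with $a_j\ge\kappa_j/(2+\kappa_*)$. This is below $-1$ for large $\lambda$.

Let $H$ be steep. In this case only, replace $M_1$ by $P_1$. Inequality (4) remains true, since it used only $S_j\le M_j-a_j$ and $x_j^2a_j^2\le M_j$. With $T=\sum_{j\ge2}a_j$, (3) and (5) give
$$\Theta\le-1+\varepsilon(1+Q)/2+(Q/2-1)T-(Q-1)M .$$
This settles $Q\le2$, so suppose $Q>2$. As $\psi(a_1)\ge2/3+\log(2.9Q)-\varepsilon$, (4) implies
$$\tfrac{13}4M\ge\sum_{j\ge2}\psi(a_j)-\log(A/Q),\qquad A=64w^2/25. \tag{6}$$
Either $M\ge1$ or $Q\le e^{13/4}A$, so $\varepsilon Q/2\le\varepsilon(Q-1)M+C\varepsilon w^2$. It remains to show
$$(Q/2-1)T-(1-\varepsilon)(Q-1)M\le A/64. \tag{7}$$

Let $t$ be the largest number in $[0,1]$ with $\sum_{j\ge2}\psi(ta_j)\le\log^+(A/Q)$. By (6) and concavity, $\frac{13}4M\ge\psi'(1)(1-t)T$. Also $(Q-1)\psi'(1)\ge\frac53(Q-2)$ and $(1-\varepsilon)\frac{20}{39}\ge\frac12$. So the left side of (7) is at most $(Q/2-1)tT$. If $tT>0$, subadditivity of $\psi$ gives
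$$A/Q\ge(1+2tT/3)(1+BtT)\ge tT\big(B+\tfrac23+2\sqrt{2B/3}\big)\ge tT(32-64/Q),$$
which proves (7). The last inequality is immediate for $Q\ge9$. For $2\le Q\le9$, concavity and the two endpoints give $2\sqrt{2B/3}\ge2.25+0.65Q$, and we use $3.55Q+64/Q>30.1$.

*Case 3: $Q>Q_*$.* Put $\varepsilon_1=\varepsilon$ if $H$ is steep and $\varepsilon_1=1$ otherwise, and let $\Lambda=\sum_j\psi(a_j)$. Lemma 1(d) gives
$$\Theta\le(Q/2-1)\sum_ja_j-(\varepsilon_1Q-1)M\le(\varepsilon_1Q-1)(\Lambda/4-M).$$
The second step uses $\Lambda\ge\psi(1)\sum_j a_j$ and $\psi(1)>2$. In the steep case it also uses $\psi(1)\ge4/\varepsilon$ and $\varepsilon Q\ge2$, which hold for large $\kappa_*$. In both cases $\varepsilon_1Q-1\ge1/2$.

We can make $\Lambda$ exceed any prescribed number. In the steep case $\Lambda\ge g_1\ge\log(\kappa_*/(1+2/\varepsilon))$. Otherwise $\Lambda\ge\sum_j g_j\ge\sum_j\kappa_j/(1+3\kappa_*)$.

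If $\log(14.3w^2)\le\Lambda/8$, then (4) gives $M\ge7\Lambda/26$, so $\Theta\le-\Lambda/104\le-1$. If not, then
$$\Theta\le B\sum_ja_j\le e^\Lambda-1\le Cw^{16}-1,$$
and $w$ is so large that this is at most $\varepsilon w^{17}-1$. ∎

### 3.3 CONVERGENCE

Consider one iteration from the state $(x,\sigma)$. Let $\xi$, $z$ and $s=\sigma e^{\tau\xi}$ belong to the selected offspring, and let $r$ be the second smallest objective value. The density of $(\xi,z)$ is at most $\lambda$ times the standard Gaussian density.

Given $(\xi,r)$, the vector $z$ is standard Gaussian conditioned on $f(x+sz)\le r$. Thus Section 3.2 applies with $(x/s,r/s^2)$ in place of $(x,r)$, and $u,\ell,S,\dots$ become random variables. The expected change of $x_j^2$ is $\sigma^2E[e^{2\tau\xi}\Delta_j]$.

**Lemma 4**

*(a) $E\xi=\tau ES$, and $Ee^{q\tau\xi}=e^{q^2\tau^2/2}+q\tau^2E[m_qS]$, where*
$$m_q=\int_0^1\exp\big(tq\tau\xi+(1-t^2)q^2\tau^2/2\big)\,dt .$$

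*(b) Suppose $u\Gamma(u)$ is continuous on $[0,1]$. Then $E|m(\xi)\Gamma(u)|\le\lambda\sup|u\Gamma(u)|\,E|m(N)|$ for every function $m$. Further, $E\,\Gamma(u)\to E\,\Gamma(U)$ as $\tau\sqrt n\to0$, uniformly in $n,H,x,\sigma$.*

**Proof.** (a) Let an offspring with prescribed step length $\sigma e^t$ and mutation vector $z$ compete with $\lambda-1$ ordinary offspring. Let $W$ be $\lambda$ times the indicator that it wins, and put $\Pi(t)=EW$. The selected $\xi$ has density $\Pi(\tau\xi)\varphi(\xi)$. Differentiating a Gaussian density in its scale gives
$$\Pi'(t)=E[(|z|^2-n)W], \tag{8}$$
so $\Pi'(\tau\xi)=\Pi(\tau\xi)E[S\mid\xi]$. Put $Z(v)=E\,\Pi(\tau N+v)$. Integration by parts and a Gaussian shift give
$$Z(0)=1,\qquad E\xi=\tau Z'(0),\qquad Ee^{q\tau\xi}=e^{q^2\tau^2/2}Z(q\tau^2). \tag{9}$$
A second shift gives $Z'(v)=E[e^{v\xi/\tau-v^2/2\tau^2}S]$, and (a) follows.

(b) Let $\bar F(r)=\int u(\xi,r)\varphi(\xi)\,d\xi$ be the distribution function of one offspring's value. The law of $(\xi,r)$ is
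$$\lambda(\lambda-1)\,u(\xi,r)\,(1-\bar F(r))^{\lambda-2}\varphi(\xi)\,d\xi\,d\bar F(r).$$
This gives the first claim. As in (8), $|\partial u/\partial\xi|\le\tau\sqrt{2n}$. Hence $|u-\bar F(r)|\le\tau\sqrt{2n}(|\xi|+1)$, and uniform continuity gives the second claim. ∎

Under Assumption 1, choose $\delta\in(0,1/2]$ with $E\,\Gamma(U)\le-1/2-5\delta$, and let $p=1+\delta$. For a small $\eta\in(0,1)$, put $e_k=2^{1-k}\eta$ and divide the coordinates into the blocks
$$I_0=\{j:n\omega_j>\eta\},\qquad I_k=\{j:e_k/2<n\omega_j\le e_k\}\quad(k\ge1).$$
With $f_k=\sum_{j\in I_k}\omega_jx_j^2$, define
$$V=\sigma^p+\eta\Big(\sigma^2+\frac{2\tau^2f_0}\eta\Big)^{p/2}+\sum_{k\ge1}2e_k^{p-1}\Big(\sigma^2+\frac{\tau^2f_k}{e_k}\Big)^{p/2}.$$
This function plays the role of $|x|+W\sigma$ in [5]. A prime denotes the value after one iteration, and $S_-=\max(-S,0)$.

**Proposition 1** *Under Assumption 1 there are $\eta,c>0$, depending only on $\lambda$, $K$ and $\Gamma$, such that for $\tau\sqrt n\le c$ and every state,*
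$$EV'-V\le-c\,\tau^2\sigma^p(1+ES_-).$$

**Proof.** Constants in this proof may depend on $K$ and $\Gamma$. Put
$$\bar S=E[m_pS],\qquad \bar v=\sum_j\omega_jE[e^{2\tau\xi}v_j],\qquad \bar P=\sum_j\omega_jE[e^{2\tau\xi}P_j].$$
Since $S\le2\ell$ and $\sum_j\omega_j\Delta_j\le K$,
$$m_pS+e^{2\tau\xi}\sum_j\omega_j\Delta_j\le\min(m_p,e^{2\tau\xi})\Gamma(u)+|m_p-e^{2\tau\xi}|(2\ell+K).$$
For small $\tau\sqrt n$, Lemma 4 therefore gives
$$\bar S+\bar v-\bar P\le-\tfrac12-4\delta,\qquad \bar S+\bar v\le C_1,\qquad E\sigma'^2-\sigma^2\le C\tau^2\sigma^2. \tag{10}$$
By Lemmas 2(c) and 4(b), $G=|\Omega x|/\sigma$ satisfies $G\le C(1+\bar P)$.

The function $V-\sigma^p$ is concave in $(\sigma^2,f_0,f_1,\dots)$, so its increment is at most its linearization. Its derivative in $\sigma^2$ lies in $[0,C\eta^\delta\sigma^{p-2}]$. Its derivative in $f_k$ is $p\tau^2\sigma^{p-2}b_k$, where
$$b_0=\Big(1+\frac{2\tau^2f_0}{\eta\sigma^2}\Big)^{p/2-1},\qquad b_k=\Big(e_k^2+\frac{\tau^2e_kf_k}{\sigma^2}\Big)^{p/2-1}\quad(k\ge1).$$
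To bound the terms containing $v_j$, we use $b_0\le1$ and, for $k\ge 1$, $b_k\sum_{j\in I_k}\omega_j\le e_k^\delta$. To bound the terms containing $P_j$, we use $f_0\le n\sigma^2G^2/\eta$ and $f_k\le2n\sigma^2G^2/e_k$. These show that every $b_k$ is at least
$$b=(1+2n\tau^2G^2/\eta^2)^{p/2-1}.$$
Adding the change of $\sigma^p$ from Lemma 4(a), and taking $\eta$ and $\tau$ small, we obtain
$$EV'-V\le p\tau^2\sigma^p\big(p/2+\bar S+\bar v-b\bar P+\delta\big). \tag{11}$$

Now fix $\eta$. We have $b\bar P\ge\bar P\,(1+Cn\tau^2(1+\bar P)^2)^{p/2-1}$. The right side increases with $\bar P$, because $p\ge1$. Hence $b\bar P\ge\min(\bar P,C_1+3)-\delta$ when $n\tau^2$ is small. By (10), $\bar S+\bar v-b\bar P\le-1/2-3\delta$, and so
$$EV'-V\le-\delta\tau^2\sigma^p .$$

Finally, $m_p\ge c$ when $\tau|\xi|\le1$, while $S\ge-n$ and $nP(\tau|\xi|>1)\le\lambda n\tau^2$. Thus $\bar S\le C-cES_-$, and (11) also gives $EV'-V\le\tau^2\sigma^p(C-cES_-)$. A convex combination of the two bounds proves the proposition. ∎

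To obtain a rate we add a penalty for small step lengths, a device taken from the drift analysis of the $(1+1)$-ES [1].

**Theorem 1** *There is an absolute constant $\lambda_0$ with the following property. For every $\lambda\ge\lambda_0$ there are $c_1,c_2>0$, depending only on $\lambda$, such that for every $n$, every positive definite $H$, every $0<\tau\le c_1/\sqrt n$ and every initial state,*
$$\limsup_{t\to\infty}\frac1t\log(|x_t|+\sigma_t)\le-c_2\,n\tau^2\,\frac{h_n}{\operatorname{tr}H}\qquad\text{almost surely.}$$

**Proof.** By Lemma 3, Proposition 1 applies. Put
$$\mu=\frac{nh_n}{\operatorname{tr}H}\le1,\qquad R^2=\frac1{\sigma^2}\sum_j\frac{\omega_j^2x_j^2}{\max(1,n\omega_j)}.$$
Since $n\tau^2\le1$, we have $\tau^2f_0\le\sigma^2R^2/\eta$ and $\tau^2f_k\le2\sigma^2R^2/e_k$. Nonempty blocks with $k\ge 1$ have $e_k\ge\mu/K$. Summing a geometric series gives
$$V\le C\sigma^p(1+R^p)/\mu. \tag{12}$$

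We next show that $ES\ge1$ when $R$ exceeds a constant $R_*$. Let $k=\sum_j k_j$. Then $k_j\ge k\omega_j/K$ and $\omega_j\le K$, so
$$a_j^2\ge c\min(k^2,n)\,\omega_j^2/\max(1,n\omega_j).$$
Lemma 2(c) gives $\min(k^2,n)\le\rho:=C\ell e^{2\tau\xi}/R^2$. If $k^2\le n$, then Lemma 2(b) with $\theta=1/2$ and Lemma 2(c) give $S\ge\ell-4-2\sqrt\rho$. If $k^2>n$, then $\rho\ge n\ge 1$ and $S\ge-n\ge\ell-(1+\ell)\rho$. By Lemma 4(b), $ES\ge E\ell-4-C/R$ for $R\ge1$. Moreover $E\ell$ is close to $E\log(1/U)\ge\log((\lambda+1)/2)$, which exceeds $7$ after enlarging $\lambda_0$. This proves the claim.

Consider $\mathcal L=\log V-c'\mu\log\sigma$ with a small $c'\le1/2$. The expected change of $\log\sigma$ is $\tau^2ES$, and that of $\log V$ is at most $(EV'-V)/V$. Hence
$$E\mathcal L'-\mathcal L\le-c'\mu\tau^2 .$$
For $R\ge R_*$ this follows from the claim, and for $R<R_*$ it follows from Proposition 1 and (12).

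For fixed $n,H,\tau$, the function $V$ lies between two positive multiples of $(|x|+\sigma)^p$. So $|\mathcal L'-\mathcal L|$ is at most a multiple of $1+|\xi|+|z|$, and has bounded second moment. It follows that $\limsup\mathcal L_t/t\le-c'\mu\tau^2$ almost surely. Since $\sigma^p\le V$, we have $\mathcal L\ge(1-c'\mu/p)\log V$, and the theorem follows. ∎

## 4 PRACTICAL POPULATION SIZES

The value of $\lambda_0$ produced by Lemma 3 is far beyond practical use. In this section we show that three offspring suffice when one eigenvalue dominates. This class contains the functions of Section 5.

**Lemma 5** *For every $\lambda\ge3$ there is $c_3>0$ such that every $H$ with $h_2+\dots+h_n\le c_3h_1$ satisfies Assumption 1, with $K$ and $\Gamma$ depending only on $\lambda$.*

**Proof.** First let $n=1$ and $h_1=1$. Let $F_x$ be the distribution function of $|x+N|$, and define $R,R_0$ by $F_x(R)=F_0(R_0)=u$. By Lemma 1(a),
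$$S_1+\Delta_1=1-2(\alpha_1+x^2\alpha_1')=1-2RF_x'(R)/u .$$
The function $g(t)=F_x(t)-F_0(tR_0/R)$ vanishes at $0$, $R$ and $\infty$. The logarithm of the ratio of the two densities is $\log\cosh(xt)$ plus an affine function of $t^2$, so it is concave in $t^2$. Thus $\{g'\ge0\}$ is an interval. If $g'(R)<0$, then $g'<0$ throughout $(0,R)$ or throughout $(R,\infty)$, which is impossible. Hence $RF_x'(R)\ge R_0F_0'(R_0)$, that is,
$$S_1+\Delta_1\le\Gamma_1(u):=2E[N^2\mid|N|\le R_0]-1. \tag{13}$$

The mean of $\Gamma_1(U)$ is $2E\min_{i\le\lambda}N_i^2-1$. Integration by parts shows that the largest of two, and of three, squared normals has mean $1+2/\pi$, and $1+2\sqrt3/\pi$, respectively. By inclusion–exclusion the smallest of three has mean $1-(6-2\sqrt3)/\pi<0.2$. So $E\,\Gamma_1(U)<-0.6$.

For general $n$, normalize $h_1=1$. Suppose $\sum_{j\ge2}h_j\le A^{-2}$, and take $\Omega=\operatorname{diag}(1,Ah_2,\dots,Ah_n)$ with $A\ge1$. We always have $\Theta\le2\ell+2$. It suffices to show that, for each $\varepsilon>0$, a large $A$ gives $\Theta\le\Gamma_1(u)+\varepsilon$ whenever $\varepsilon\le u\le1-\varepsilon$. For small $\varepsilon$, a continuous majorant of these bounds then serves as $\Gamma$.

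Suppose there is a sequence of counterexamples with $A\to\infty$. Along it $\Theta\ge-1$. The conditional density of $y_1$ is at most $1/u$, so its variance is bounded away from zero. By Lemma 1(b), $v_1$ is bounded away from zero and $\beta$ is bounded. Thus $A/\beta\ge2$ eventually, and Lemma 1(d) gives $S_j+\omega_j\Delta_j\le\omega_j(1-P_j/2)$ for $j\ge2$. Therefore
$$-1\le\Theta\le1-2x_1^2\alpha_1'-\frac A2\sum_{j\ge2}h_jP_j+\frac1A .$$
It follows that $\sum_{j\ge2}h_jP_j\to0$. Since $\alpha_1\le\alpha_1'/v_1$, it also follows that $P_1$ is bounded. By Lemma 2(c), $|Hx|$ is bounded, and so is $\operatorname{Var}Y=4|Hx|^2+2\operatorname{tr}H^2$.

Chebyshev's inequality now gives a fixed $t$ with $1-\varepsilon/2\le F(r+t)\le(1-\varepsilon)e^{\beta t}$. So $\beta$ is bounded away from zero. As $P_j\ge x_j^2a_j$, we obtain $\sum_{j\ge2}h_j^2x_j^2\to0$, and hence $\operatorname{Var}(Y-y_1^2)\to0$.

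Pass to a subsequence on which $x_1$ and $u$ converge. Up to an event of vanishing probability, $\{Y\le r\}$ is then the event $\{|y_1|\le R\}$ of the same probability. By (13), $\limsup(\Theta-\Gamma_1(u))\le0$, a contradiction. ∎

We also need the familiar growth of the step length on linear functions (cf. [7]).

**Lemma 6** *Let $\lambda\ge3$ and $0\le\tau\le1$. Among $\lambda$ independent products $e^{\tau\xi^i}N_i$, let $N_*$ be the normal factor of the smallest. Then $EN_*^2-1\ge c>0$.*

**Proof.** Let $G$ be the distribution function of one product. By symmetry,
$$EN_*^2-1=E[(N_1^2-1)\,\psi(e^{\tau\xi^1}|N_1|)],\qquad \psi=\tfrac\lambda2\big(G^{\lambda-1}+(1-G)^{\lambda-1}\big).$$
For $\lambda\ge3$, $\psi$ is strictly increasing on $[0,\infty)$. Given $\xi^1$, the expectation is a covariance of two strictly increasing functions of $|N_1|$, so it is positive. It is also continuous in $\tau\in[0,1]$. ∎

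**Theorem 2** *For every $\lambda\ge3$ there are $c_3,c_4>0$, depending only on $\lambda$, such that the ES converges linearly from every initial state whenever $h_2+\dots+h_n\le c_3h_1$ and $0<\tau\le c_4/\sqrt n$.*

**Proof.** By Lemma 5, Proposition 1 and (12) apply. Fix $n$, $H$ and $\tau$. As $\sigma/|x|\to0$, the selected offspring agrees, with probability tending to one, with the one selected by the linearization of $f$. Hence $ES=E|z|^2-n\to EN_*^2-1>0$. Thus $ES$ exceeds a positive constant whenever $R\ge R_*$, where $R_*$ now depends on $n,H,\tau$. The last two paragraphs of the proof of Theorem 1 apply, with constants that depend on these parameters. ∎

## 5 DIVERGENCE

We now show that the restriction on $\tau$ has the right order. Write $x=(x_1,\bar x)$ with $\bar x\in\mathbf R^d$ and $d=n-1\ge 6$. For $0<\varepsilon\le1$, consider
$$f_\varepsilon(x)=x_1^2+h|\bar x|^2,\qquad h=\varepsilon/d .$$
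After one iteration $\bar x\ne0$ almost surely, and we put $\zeta=\sigma/(h|\bar x|)$. Throughout this section $\lambda\ge3$ and $0<\tau\le1$.

The main point is part (c) of the next lemma: a power of the step length *below two* increases on average.

**Lemma 7** *There are $q\in(1,2)$ and $0<\zeta_0<\zeta_*$, depending only on $\lambda$, such that with $\nu=(2-q)/4$,*

*(a) $E\xi\ge-C\tau(1+\varepsilon\zeta^\nu)$ in every state.*

*If $\varepsilon\zeta^\nu\le c$, then also*

*(b) $Ee^{6\tau\xi}\ge1+\tau^2$,*

*(c) $Ee^{q\tau\xi}\ge1+c\tau^2$ when $\zeta\ge\zeta_*$, and*

*(d) $E\xi\ge c\tau$ when $\zeta\le\zeta_0$.*

**Proof.** Rotate $\bar x$ onto the second coordinate axis. We use $W$, $\Pi$ and $Z$ from the proof of Lemma 4, with $s=\sigma e^t$. By (8) and symmetry,
$$\Pi'(t)=E[(z_1^2-1)W]+E[(z_2^2-z_3^2)W]+d\,E[(z_3^2-1)W].$$
Condition on the competitors and apply Lemma 1(a). Since $h_2=h_3$, we obtain
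$$d\,E[(z_3^2-1)W]=\frac{ds}{|\bar x|}E[z_2W]=\varepsilon\zeta e^tE[z_2W].$$

Changing the sign of $z_2$, or exchanging $z_2$ and $z_3$, changes the offspring's value by at most $\delta=4h|\bar x|s(|z_2|+|z_3|)$. So it changes $W$ only if some competitor's value is within $\delta$ of the offspring's value.

Let $s'$ be a competitor's step length. Condition on everything except the first coordinates of the two mutation vectors. The difference of the two values then has a characteristic function of modulus at most
$$(1+4\theta^2s^4)^{-1/4}(1+4\theta^2s'^4)^{-1/4}\le(2|\theta|ss')^{\nu-1}$$
for any $\nu\in(0,1/2]$. By Esseen's inequality, the conditional probability of such a near tie is at most
$$C_\nu\Big(\frac\delta{ss'}\Big)^{1-\nu}=C_\nu\Big(\frac{4(|z_2|+|z_3|)\sigma}{\zeta s'}\Big)^{1-\nu}.$$
The factors $z_2$ and $z_2^2-z_3^2$ change sign under the respective operations. Hence $|E[z_2W]|$ and $|E[(z_2^2-z_3^2)W]|$ are at most $C_\nu\zeta^{\nu-1}$. Uniformly in $t$ and $x_1$, this gives
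$$\Pi'(t)=E[(z_1^2+z_2^2-2)W]+O_\nu(\varepsilon\zeta^\nu e^t), \tag{14}$$
$$\Pi'(t)=E[(z_1^2-1)W]+O(\zeta^{-1/2})+O_\nu(\varepsilon\zeta^\nu e^t). \tag{15}$$

Set $c_0=e^{-10}/(4\lambda^2)$, $q=2-c_0$ and $\nu=c_0/4$. By (14), $Z'\ge-2Z-C\varepsilon\zeta^\nu$ on $[0,6]$. With (9), this proves (a). If $\varepsilon\zeta^\nu$ is small, it also gives $Z(v)\ge e^{-5v/2}$ on $[0,6]$. Then $Ee^{6\tau\xi}\ge e^{3\tau^2}$, which proves (b).

Under the probability weighted by $W/\Pi$, the density of $z_1$ is at most $\lambda/(\Pi\sqrt{2\pi})$. A density bounded by $m$ has second moment at least $1/(12m^2)$, so $E[z_1^2W]\ge\Pi^3/(2\lambda^2)$. By (15) and Jensen's inequality, on $[0,2]$ we have
$$Z'\ge-Z+\frac{Z^3}{2\lambda^2}-C\zeta^{-1/2}-C\varepsilon\zeta^\nu .$$
On this interval $Z\ge e^{-5}$. For large $\zeta_*$ and small $\varepsilon\zeta^\nu$ it follows that $Z'\ge-(1-c_0)Z$. Now (9) gives $Ee^{q\tau\xi}\ge e^{qc_0\tau^2/2}$, which proves (c).

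For (d), note that $|Hx|\ge\sigma/\zeta$. Subtract $f_\varepsilon(x)$ from an offspring's value and divide by $2\sigma|Hx|$. The result is
$$e^{\tau\xi}\frac{z\cdot Hx}{|Hx|}+O(\zeta)\,e^{2\tau\xi}\Big(z_1^2+\frac\varepsilon d\sum_{j\ge2}z_j^2\Big).$$
As $\zeta\to0$, selection agrees with linear selection with probability tending to one, uniformly in the other parameters. The vector $Hx$ lies in the plane of the first two coordinates. So (14) gives $Z'(0)-(EN_*^2-1)\to0$ uniformly, and Lemma 6 proves (d). ∎

For a function $\Psi$ on $(0,\infty)$, write $\mathcal D\Psi=E\Psi(\zeta e^{\tau\xi})-\Psi(\zeta)$. Let $b=\varepsilon^{-3/(4\nu)}$, so that
$$\varepsilon b^\nu=\varepsilon^{1/4},\qquad \varepsilon^2b^{2-\nu}=\varepsilon^{-1/4}b^q. \tag{16}$$

**Lemma 8** *For all sufficiently small $\varepsilon$ there is a nondecreasing function $\Psi$, bounded above and $Cb^q$-Lipschitz in $\log\zeta$, such that*
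$$\mathcal D\Psi\ge\tau^2\quad(\zeta\le b),\qquad \mathcal D\Psi\ge-Cb^q\tau^2\zeta^\nu\quad(\zeta>b).$$

**Proof.** Call a function *$L$-regular* if, as a function of $l=\log\zeta$, it is nondecreasing, is $L$-Lipschitz, and becomes convex after adding $Ll^2/2$. By Lemma 7(a), such a function satisfies
$$\mathcal D\Psi\ge-CL\tau^2(1+\varepsilon\zeta^\nu). \tag{17}$$
Let $\chi_L(t)=t/(1+t/L)$. For $t,t'\ge0$,
$$\chi_L(t')-\chi_L(t)\ge\chi_L'(t)(t'-t)-(t'-t)^2/L,$$
and $\chi_L'\ge1/4$ on $[0,L]$. We combine the three functions
$$\Psi_0=\log\frac\zeta{1+\zeta},\qquad \Psi_1=\chi_{L_1}(\zeta^6),\qquad \Psi_2=\chi_{L_2}\big((\zeta^q-\zeta_*^q)_+\big).$$
Differentiation shows that they are regular with constants $C$, $CL_1$ and $CL_2$, provided $L_2\ge\zeta_*^q$. The corner of $\Psi_2$ is convex. By (16), all of Lemma 7 applies for $\zeta\le b$.

For $\zeta\le\zeta_0$, Taylor's formula and Lemma 7(d) give $\mathcal D\Psi_0\ge(c-C\zeta)\tau^2$. This is at least $c\tau^2/2$ after decreasing $\zeta_0$. For $\zeta\le\zeta_*$ and a large constant $L_1$, Lemma 7(b) gives
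$$\mathcal D\Psi_1\ge\tau^2\zeta^6(1/4-C\zeta^6/L_1)\ge\tau^2\zeta^6/8 .$$
Using (17), choose constants $A_0$ and then $A_1$ so that $\mathcal D(A_0\Psi_0+A_1\Psi_1)$ is at least $2\tau^2$ for $\zeta\le\zeta_*$. It is at least $-C\tau^2$ for $\zeta\le b$.

Let $L_2$ be a large constant multiple of $b^q$. For $\zeta\le b$, Lemma 7(c) gives
$$\mathcal D\Psi_2\ge\tau^2\zeta^q\big(c\,\mathbf 1_{\zeta\ge\zeta_*}-C\zeta^q/L_2\big).$$
This is at least a positive constant times $\tau^2$ on $[\zeta_*,b]$, and at least $-C\tau^2b^{-q}$ below $\zeta_*$. Take $\Psi=A_0\Psi_0+A_1\Psi_1+A_2\Psi_2$ with a large constant $A_2$. The first claim holds when $b$ is large, and the second follows from (17). ∎

**Theorem 3** *Let $\lambda\ge3$. For every sufficiently small $\varepsilon>0$ there is $C_2=C_2(\lambda,\varepsilon)$ such that, if $C_2/\sqrt n\le\tau\le1$, then the ES on $f_\varepsilon$ satisfies*
$$\liminf_{t\to\infty}\frac1t\log|x_t|\ge\frac1{2n}\qquad\text{almost surely}$$
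*from every initial state.*

**Proof.** Rotate $\bar x$ as before. For the selected offspring put
$$a=h\zeta e^{\tau\xi},\qquad T=\sum_{j\ge3}z_j^2,\qquad \rho=z_2^2/T .$$
The change $\Delta$ of $\log|\bar x|^2$ satisfies $e^\Delta=(1+az_2)^2+a^2T$. This is at least $1/(1+\rho)$, by minimizing over $a$. It is also at least $1+a^2T/2-2\rho$. Hence $\Delta_-\le\rho$ and $\Delta_+\ge\log(1+a^2T/2)-2\rho$, so
$$\Delta-\Delta_+/2\ge\min(1,a^2T)/8-2\rho .$$
The selected density is at most $\lambda$ times the Gaussian density. Thus $E\rho\le\lambda/(d-3)$, and $e^{2\tau\xi}T\ge cd$ with probability at least $1/2$. The right side therefore has mean at least
$$c\min(1,\varepsilon^2\zeta^2/d)-C_3/d,$$
where $C_3$ depends only on $\lambda$.

Let $\kappa=(C_3+1)/(d\tau^2)$ and
$$\mathcal U=\log|\bar x|^2+\kappa\Psi(\zeta).$$
The new value of $\zeta$ is $\zeta e^{\tau\xi-\Delta/2}$. If $C_2$ is large, then $\kappa\Psi$ is $1$-Lipschitz in $\log\zeta$. Since $\Psi$ is nondecreasing,
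$$\mathcal U'-\mathcal U\ge I:=\min(1,a^2T)/8-2\rho+\kappa\big(\Psi(\zeta e^{\tau\xi})-\Psi(\zeta)\big).$$
We check that $EI\ge1/d$ in every state.

1. If $\zeta\le b$, Lemma 8 gives $EI\ge\kappa\tau^2-C_3/d=1/d$.
2. If $\zeta>b$ and $\varepsilon^2\zeta^2\le d$, Lemma 8 and (16) give
$$d\,EI\ge c\varepsilon^2\zeta^2-C_3-Cb^q\zeta^\nu\ge b^q\zeta^\nu(c\varepsilon^{-1/4}-C)\ge1$$
for small $\varepsilon$.
3. If $\varepsilon^2\zeta^2>d$, the Lipschitz bound gives $EI\ge c-C_3/d-C\kappa b^q$. This exceeds $1/d$ when $C_2$ is large.

The variables $I$ have bounded second moments, since $d\ge6$. So $\liminf\mathcal U_t/t\ge1/d$ almost surely. As $\Psi$ is bounded above, the same holds for $\log|\bar x_t|^2$. ∎

Fixing one sufficiently small $\varepsilon\le c_3$, we can combine the three theorems.

**Corollary 1** *For every $\lambda\ge3$ there are $\varepsilon,c,C>0$ such that, in every dimension $n\ge2$, the ES on $f_\varepsilon$ converges linearly if $0<\tau\le c/\sqrt n$, and almost surely diverges exponentially if $C/\sqrt n\le\tau\le1$. If $\lambda\ge\lambda_0$, then in the first range it converges linearly on every positive definite quadratic.*

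## 6 DISCUSSION

Our results give the scaling rule for $\tau$ an exact meaning. For $\lambda\ge\lambda_0$ and $\tau\le1$, it is, up to constant factors, the condition under which self-adaptation solves all convex quadratics. The failure above the threshold needs only a condition number proportional to $n$.

Theorem 3 also confirms the warning in [5]. A nonnegative super-martingale is almost surely bounded. In the divergent range, therefore, no nonnegative function of the state that tends to infinity with $|x|$, uniformly in $\sigma$, can be a super-martingale.

Several questions remain open. We have not computed $c$ and $C$, so our theorems do not decide particular defaults such as $\tau=1/\sqrt n$. They also do not say in which dimensions divergence first becomes visible. We conjecture that Theorem 1 holds with $\lambda_0=3$. Verifying Assumption 1 uniformly in $H$ for these population sizes would already give linear convergence, by the proof of Theorem 2. Finally, recombination reduces the fluctuations of the step length on which Lemma 7(c) depends. It would be useful to know how many parents are needed to remove the divergence.
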